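\documentclass[abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\Ea}{\overline{\mathbb E}}
\renewcommand{\P}{\mathbb P}
\newcommand{\sF}{\mathcal F}
\newcommand{\sG}{\mathcal G}
\newcommand{\sH}{\mathcal H}
\newcommand{\sE}{\mathcal E}
\newcommand{\sU}{\mathcal U}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{Optimal conversion of regression into density forecasts for nonstationary and misspecified time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

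\begin{abstract}
For a stationary series whose conditional density has smoothness $\gamma$, FlexCodeTS turns a regression method with rate $T^{-r}$ into a density estimator with loss $T^{-2r\gamma/(\gamma+1/2)}$. We give a sequential conversion that requires no stationarity, no mixing and no correctly specified model. Suppose that the predictive densities are bounded and lie at distance $\Delta$ from the model, and let $\rho=r\gamma/(\gamma+r)$. The loss is then at most
\[
 \Delta^2+CT^{-2\rho}(1+\Delta T^{\rho})^{\max(\theta,\theta_*)},
 \qquad \theta_*=\frac{1-4\rho}{1-2\rho},
\]
with a logarithmic factor if $\theta=\theta_*$. Here $\theta\in[0,2]$ measures how the regression method itself reacts to misspecification. The conversion makes polynomially many black-box calls and does not use $r$, $\gamma$, $\theta$ or $\Delta$. A lower bound at every level of misspecification shows that $\rho$ is optimal, and that $\theta_*$ is optimal whenever it is positive.
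\par\medskip\noindent
\textbf{Keywords:} conditional density estimation, time series, misspecification, online regression, minimax rates
\end{abstract}

\section{Introduction}

A forecast is most useful when it comes as a density, from which intervals, quantiles and risk measures can all be read. With many predictors, however, good regression methods are far easier to find than good conditional density estimators (CDEs). FlexCode \citep{IL} therefore expands the density in a basis and fits each coefficient by regression. \citet{GIOS} carry this idea over to time series under the name FlexCodeTS. Their main theorem concerns a stationary series whose conditional density has Sobolev smoothness $\gamma>1/2$ in the response. If all coefficients are estimated with $L^2$ error $O_P(T^{-r})$, then a suitable cutoff gives the integrated squared error
\begin{equation}\label{eq:old}
 O_P\big(T^{-2r\gamma/(\gamma+1/2)}\big).
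\end{equation}

As \citet{IL} observe, this rate is not minimax on smoothness classes. There the minimax exponent has $\gamma+r$ in place of $\gamma+1/2$, and it is attained by estimators designed for those classes, both for independent data \citep{Ef,KTG} and under mixing \citep{AL}. \citet{BFR} treat general classes under the Kullback--Leibler loss, for independent data and a correct model. \citet{RCLC} reduce the problem to one least squares fit; for independent data and bandwidth $h$, their excess risk bound has order $h^{-2}T^{-1/2}$.

For a time series the model is rarely correct. The predictive density may drift, or depend on lags that were left out. One then wants to lose as little as possible relative to the best element of the model. For regression, \citet{RST} and \citet{RS} show that this excess loss changes behavior when the class becomes large, and the former bound it as a function of the amount of misspecification. Such a guarantee is hard to transfer to densities. Coefficients that are too small to be estimated can be ignored under a correct model, but under an incorrect one they can dominate the excess loss.

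This paper introduces SeqFlex, a sequential conversion of regression into density forecasts. It attains the exponent $2r\gamma/(\gamma+r)$ under arbitrary dependence, and it yields the minimax excess loss at every level of misspecification when the regression method is good enough. We know of no earlier conversion with this guarantee. The main new step is an \emph{amplification} device: one observation is replaced by a long block of nearly fair random signs, and the forecast is read from the profit that the regression method would make by betting on such a block. The price is that we assume bounded predictive densities and ask more of the regression method than \citet{GIOS} do. Proposition~\ref{prop:cos} shows that \eqref{eq:old} cannot be improved from coefficientwise information alone.

Several ingredients are borrowed. Online regression is used as a black box by \citet{FR}, and is combined with random subsampling by \citet{FGMZ}. Our subsampling is a case-control design \citep{PP}. Forecasting from simulated signs resembles the random playout of \citet{RSS}. Candidates are combined by the Prod rule \citep{CMS}, analyzed as in \citet{Wi}. The regression method in our example adapts the chaining forecaster of \citet{GG}.

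Section~\ref{sec:method} constructs SeqFlex. Section~\ref{sec:theory} states its general rate, specializes it to H\"older classes and gives the lower bounds. All proofs are in the appendix.

\section{Methodology}\label{sec:method}

The data are $(U_1,Y_1),\dots,(U_T,Y_T)$. The response $Y_t$ lies in $[0,1]$, and $U_t$ lies in an arbitrary measurable space $\sU$; it may hold lags, exogenous variables or time itself. Let $p_t$ be the density of $Y_t$ given $U_t$ and all earlier observations. In round $t$, a forecaster sees $U_t$, announces $\hat f_t$ and then sees $Y_t$. It may use auxiliary randomness that is independent of the data.

Write $\Ea[x_t]=T^{-1}\sum_{t\le T}\E[x_t]$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$. The \emph{sequential CDE loss} is
\[
 R(\hat f)=\Ea\,\|\hat f_t-p_t\|^2
 =\Ea\big[\|\hat f_t\|^2-2\hat f_t(Y_t)\big]+\Ea\,\|p_t\|^2 .
\]
Up to a term that no forecaster can affect, it is the expected out-of-sample score with which FlexCodeTS is tuned. A fixed conditional density $f(y|u)$ is identified with the forecasts $f_t=f(\cdot|U_t)$.

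We use the piecewise polynomial wavelets of \citet{Al}. Fix an integer $N\ge1$. Let $V_j$ consist of the functions that are polynomials of degree less than $N$ on each dyadic interval of length $2^{-j}$. Put $W_0=V_1$ and $W_j=V_{j+1}\ominus V_j$ for $j\ge1$, and let $Q_j$ be the orthogonal projection onto $W_j$. Then $L^2[0,1]=\bigoplus_jW_j$, and $W_j$ has an orthonormal basis $\{2^{j/2}\psi_i:i\in\mathcal I_j\}$ with the following properties. Each $\psi_i$ vanishes outside a dyadic interval $A_i$ of length $2^{-j}$, at most $2N$ of them share an interval, and $|\psi_i|\le M$ for a constant $M=M(N)\ge1$.

Two further constants, $B\ge2$ and $L\ge1$, come from the assumptions in Section~\ref{sec:theory}. Set
\[
 \sigma=\frac1{6\sqrt L},\qquad \kappa=\frac{\sigma}{2MB},\qquad H=\frac{NM}{\kappa}.
\]
For $i\in\mathcal I_j$ and $K=2^j$, we forecast the scaled coefficient
\[
 b_{t,i}=\kappa K\langle\psi_i,p_t\rangle,
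 \qquad\text{so that}\qquad
 Q_jp_t=\kappa^{-1}\sum_{i\in\mathcal I_j}b_{t,i}\psi_i .
\]

\begin{definition}[Regression method and learner]
A regression method is a sequence of measurable rules $(\mathcal A_n)_{n\ge1}$. Given a list of fewer than $n$ examples in $\sU\times[-1,1]$ and a point of $\sU$, the rule $\mathcal A_n$ returns a prediction in $[-1,1]$. A learner of capacity $n$ lists the examples it receives, predicts with $\mathcal A_n$, and empties its list whenever the list reaches length $n$.
\end{definition}

Fix $i\in\mathcal I_j$ and drop it from the notation where possible. Since $\psi_i(Y_t)$ is usually zero, most rounds are discarded.

\begin{definition}[Cases and controls]
Given the data, round $t$ is a case with probability $\kappa M\,\mathbb I(Y_t\in A_i)$, is a control with probability $(1-\sigma)/(2K)$, and is skipped otherwise. Let $S_t$ indicate that it is not skipped. Let $\xi_t=\psi_i(Y_t)/(2M)$ for a case and $\xi_t=0$ otherwise.
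\end{definition}

We forecast $b_t$ in two ways. Each forecast has its own learner and its own auxiliary randomness. Below, $\clip$ is the projection onto $[-1/2,1/2]$.

\begin{definition}[Direct forecast]
Use a learner of capacity $\lceil T/K\rceil$. If it predicts $\hat g_t$ at $U_t$, forecast $\hat b_t=\clip(\hat g_t)$. After a case, give it the example $(U_t,\hat b_t+\xi_t)$. After a control, give it $(U_t,-\sigma\hat b_t/(1-\sigma))$.
\end{definition}

The direct forecast has an error of order $(T/K)^{-r}$, so it is of no use for coefficients smaller than that. To reach them, we make the learner run for longer. For $\eta\in\{-1,1\}^m$, let $\Gamma(\eta)=\sign(\sum_l\eta_l)$, with $\sign(0)=0$. Let $\E_0$ denote the average over $\{-1,1\}^m$, and let $c_m=\E_0|\sum_l\eta_l|$.

\begin{definition}[$m$-amplified forecast]
Use a learner of capacity $m\lceil T/K\rceil$. In round $t$, let $a_l(\eta)$ be the prediction it would make at $U_t$ after receiving the further examples $(U_t,\eta_1),\dots,(U_t,\eta_{l-1})$. Put
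\[
 G_t(\eta)=\sum_{l=1}^m a_l(\eta)\eta_l,
 \qquad \tilde b_t(\eta)=\Gamma(\eta)G_t(\eta)/c_m .
\]
Draw $\eta'$ uniformly and, using a copy of the learner, forecast $\hat b_t=\clip(\tilde b_t(\eta'))$. If $S_t=1$, draw a new block $\eta$ with probabilities $2^{-m}(1+\xi_t\Gamma(\eta))$ and give the learner $(U_t,\eta_1),\dots,(U_t,\eta_m)$.
\end{definition}

The block carries the observation only through its majority. Its labels are therefore almost centered, and a small regression function fits them well. Finally, the choice of a cutoff is replaced by aggregation within each level.

\begin{definition}[SeqFlex]
For each level $j$ with $2^j\le T$, form candidates $h_{t,a}=\kappa^{-1}\sum_{i\in\mathcal I_j}\hat b_{t,i}\psi_i$. The index $a$ ranges over the zero forecast, the direct forecast, and the $m$-amplified forecasts for all powers of two $m\in[8,16T^2]$. Starting from uniform weights, let
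\begin{align*}
 \bar h_{t}&=\sum_aw_{t,a}h_{t,a}, &
 d_{t,a}&=h_{t,a}-\bar h_t,\\
 x_{t,a}&=d_{t,a}(Y_t)-\langle d_{t,a},\bar h_t\rangle, &
 w_{t+1,a}&=w_{t,a}\Big(1+\frac{x_{t,a}}{8H^2}\Big).
\end{align*}
The forecast $\hat f_t$ is the sum of the functions $\bar h_t$ over these levels.
\end{definition}

One may project $\hat f_t$ onto the closed convex set of probability densities, which can only reduce the loss. SeqFlex calls the regression method $O(NT^4)$ times in total.

\section{Theory}\label{sec:theory}

This section gives two main results: a rate for SeqFlex in terms of the guarantee of the regression method, and a matching lower bound on H\"older classes. The series is subject to a single condition.

\begin{assumption}[Bounded predictive densities]\label{ass:p}
$p_t\le B$ for every $t$.
\end{assumption}

The other conditions concern a \emph{benchmark} conditional density $f(y|u)$, which need not have generated the data.

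\begin{assumption}[Smoothness in the response]\label{ass:y}
There are $\gamma\in(0,N)$ and $C_0>0$ such that $\Ea\,\|Q_jf_t\|^2\le C_0^2\,2^{-2j\gamma}$ for all $j\ge1$.
\end{assumption}

By Lemma~\ref{lem:sob}, this follows from the Sobolev condition of \citet{GIOS} for the cosine or trigonometric basis.

\begin{assumption}[Structure in the predictors]\label{ass:u}
$\sG$ is a class of measurable functions from $\sU$ to $[-1,1]$. It contains $u\mapsto\int w(y)f(y|u)\,dy$ whenever $\int|w|\le1/B$.
\end{assumption}

In particular, $f\le B$. It suffices that all sections $f(y|\cdot)/B$ lie in one convex, symmetric and pointwise closed subset of $\sG$. The class $\sG$ itself need not be convex; for instance, it may be a union over the unknown set of relevant lags.

\subsection{General rate of convergence of SeqFlex}

\begin{assumption}[Regression guarantee]\label{ass:reg}
There are $r\in(0,1/2]$ and $\theta\in[0,2]$ with the following property. Let $(\sH_l)$ be any filtration, let $X_l\in\sU$ be $\sH_l$-measurable, and let $Z_l\in[-1,1]$ be $\sH_{l+1}$-measurable. Put $\mu_l=\E[Z_l|\sH_l]$, and let $\hat g_l$ be the prediction of $\mathcal A_n$ at $X_l$ from the first $l-1$ examples. Then, for all $n$ and all $g\in\sG$,
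\[
 \frac1n\sum_{l=1}^n\E(\hat g_l-\mu_l)^2\le D^2+Ln^{-2r}\big(1+n^{2r}D^2\big)^{\theta/2},
 \qquad D^2=\frac1n\sum_{l=1}^n\E(g(X_l)-\mu_l)^2 .
\]
\end{assumption}

When $D=0$, this is the rate $n^{-r}$. The weakest version, $\theta=2$, is an oracle inequality with an arbitrary leading constant. The version $\theta=1$ says that the root mean squared error is $D+O(n^{-r})$. Every online algorithm with square loss regret $O(n^{1-2r})$ satisfies the version $\theta=0$. Define
\[
 \rho=\frac{r\gamma}{\gamma+r},\qquad \theta_*=\frac{1-4\rho}{1-2\rho}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:p}--\ref{ass:reg}, let $\Delta^2=R(f)$. If $\theta\ne\theta_*$, then SeqFlex satisfies
\[
 R(\hat f)\le\Delta^2+C\,T^{-2\rho}\big(1+\Delta T^{\rho}\big)^{\max(\theta,\theta_*)}.
\]
If $\theta=\theta_*$, the last term is multiplied by $\log(2+\Delta T^\rho)$. The constant $C$ depends only on $B,C_0,L,N,r,\gamma$ and $\theta$.
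\end{theorem}

SeqFlex is tuned only by $T,B,L$ and $N$, so the bound holds for all benchmarks and all $\gamma<N$ at once. If $\Delta=O(T^{-\rho})$, the loss is $O(T^{-2r\gamma/(\gamma+r)})$ for every $\theta$. This is polynomially smaller than \eqref{eq:old} for every $r<1/2$. If $\theta=0$ and $\rho>1/4$, the excess loss keeps this order however wrong the model is.

The next result covers the target of \citet{GIOS}, the density of $Y_t$ given $U_t$ alone, and their integrated loss.

\begin{corollary}\label{cor:stat}
Let the series be stationary, let $f(\cdot|u)$ be the density of $Y_t$ given $U_t=u$, and let Assumptions~\ref{ass:y}--\ref{ass:reg} hold.
\begin{enumerate}
 \item[(a)] Under Assumption~\ref{ass:p}, $R(\hat f)-R(f)\le CT^{-2\rho}(1+\Delta T^\rho)^\theta$.
 \item[(b)] Suppose instead that the series is geometrically $\beta$-mixing. Run SeqFlex on every $\lceil A\log T\rceil$-th observation, with $A$ large enough. Let $\bar f(\cdot|u)$ be the average over rounds of the forecast it would issue at $u$. Then
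 \[
  \iint\big(\bar f(y|u)-f(y|u)\big)^2dy\,d\P(u)=O_P\big((T/\log T)^{-2r\gamma/(\gamma+r)}\big).
 \]
\end{enumerate}
\end{corollary}

\subsection{Minimax rate of SeqFlex with chaining regression}

Let $\sU=[0,1]^d$, let $\sG_s$ be the unit ball of the H\"older space of order $s>0$, and put $q=d/s+1/\gamma$. In analogy with the misspecified regret of \citet{RST}, define
\[
 \mathcal R_T(D)=\inf_{\hat f}\,\sup\big\{R(\hat f)-R(f)\big\}.
\]
The infimum is over all forecasters. The supremum is over all series and benchmarks that satisfy Assumptions~\ref{ass:p}--\ref{ass:u} with $\sG=\sG_s$ and have $R(f)\le D^2$.

\begin{theorem}\label{thm:holder}
Uniformly over $T\ge1$ and $D\in[0,1]$,
\[
 \mathcal R_T(D)\asymp
 \begin{cases}
  T^{-2/(2+q)}, & q<2,\\
  T^{-2/(2+q)}+D^{1-2/q}\,T^{-1/q}, & q>2.
 \end{cases}
\]
For $q=2$, $T^{-1/2}\lesssim\mathcal R_T(D)\lesssim T^{-1/2}\log(2+DT^{1/4})$. SeqFlex attains the upper bounds with the regression method of Lemma~\ref{lem:chain}. The lower bounds hold already for exchangeable samples.
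\end{theorem}

Here $r=s/(2s+d)$, $\rho=1/(2+q)$ and $\theta_*=1-2/q$. Since $s$ is arbitrary, $\rho$ cannot be increased in Theorem~\ref{thm:main} for any $r<1/2$ and any $\gamma$. Nor can $\theta_*$ be decreased when it is positive. For $s=1$ and $D=0$ the exponent is $2\gamma/(2\gamma+1+d\gamma)$, whereas \citet{GIOS} obtain $2\gamma/(2\gamma+1+d\gamma+d/2)$ with Nadaraya--Watson regression under geometric mixing.

The gain does require a condition such as Assumption~\ref{ass:u}.

\begin{proposition}\label{prop:cos}
Let $\gamma>1/2$ and $r=s/(2s+d)$. Replace Assumption~\ref{ass:u} by the condition that each cosine coefficient of $f(\cdot|u)$, as a function of $u$, lies in $\sG_s$. Then $\mathcal R_T(0)\gtrsim T^{-2r\gamma/(\gamma+1/2)}$, even for independent data.
\end{proposition}

\section{Conclusions}

A sequential regression method that tolerates misspecification can be converted, with polynomially many calls, into a density forecaster that tolerates it too. The conversion replaces $1/r$ by $1/r+1/\gamma$, which is the smallest possible cost, and it places no restriction on the dependence between observations beyond bounded predictive densities.

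The results are theoretical, and we report no experiments. The amplified forecasts are expensive. Without them the learners receive only $O(NT\log T)$ examples in expectation, and the proof of Theorem~\ref{thm:main} gives the exponent $\max(\theta,1)$ in place of $\max(\theta,\theta_*)$. We do not know whether the optimal exponent can be reached at that cost, or whether the logarithm at $q=2$ is necessary.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Assumptions~\ref{ass:p}--\ref{ass:reg} are in force, and $C$ may change from line to line. Let $\sF_t$ be generated by $U_t$ and by the data and auxiliary randomness of earlier rounds. Given $\sF_t$, the response $Y_t$ still has density $p_t$. For $a,x\ge0$, define
\[
 \Phi(a,x)=a^{1-\theta/2}(a+x)^{\theta/2}.
\]
This function is nondecreasing in each argument, concave and homogeneous of degree one, and $\partial_x\Phi\le1$. Hence
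\begin{equation}\label{eq:phi}
 \sum_k\Phi(a_k,x_k)\le\Phi\Big(\sum_ka_k,\sum_kx_k\Big),
 \qquad \Phi(a,x+x')\le\Phi(a,x)+x'.
\end{equation}
The remainder in Assumption~\ref{ass:reg} equals $L\Phi(n^{-2r},D^2)$.

\begin{lemma}[Selected examples]\label{lem:select}
Let $(\sH_l,X_l,Z_l,\mu_l)$, $l\le\bar l$, be as in Assumption~\ref{ass:reg}. Let $S_l\in\{0,1\}$ be $\sH_l$-measurable, with $\E\sum_lS_l\le n$. Suppose that a learner of capacity $n$ predicts $\hat g_l$ at $X_l$ and then receives $(X_l,Z_l)$ exactly when $S_l=1$. For $g\in\sG$ and $x=\E\sum_lS_l(g(X_l)-\mu_l)^2$,
\[
 \E\sum_lS_l(\hat g_l-\mu_l)^2\le x+L\Phi(2n^{1-2r},x).
\]
\end{lemma}

\begin{proof}
For $l>\bar l$, set $S_l=1$, $X_l=u_0$ and $Z_l=g(u_0)$, where $u_0$ is fixed. On these steps $g(X_l)=\mu_l$. Let $\tau_k$ be the index of the $k$-th selected example, which is a bounded stopping time. The examples $(X_{\tau_k},Z_{\tau_k})$ meet the conditions of Assumption~\ref{ass:reg} for the filtration $(\sH_{\tau_k})$, with conditional means $\mu_{\tau_k}$.

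For $v\ge0$, the event $E_v=\{\tau_{vn+1}\le\bar l\}$ belongs to $\sH_{\tau_{vn+1}}$. If $\P(E_v)>0$, apply the assumption under $\P(\cdot|E_v)$ to the indices $vn<k\le(v+1)n$, and multiply by $n\P(E_v)$. With sums over these indices,
\[
 \E\Big[\mathbb I(E_v)\sum_k(\hat g_{\tau_k}-\mu_{\tau_k})^2\Big]
 \le x_v+L\Phi\big(\P(E_v)n^{1-2r},x_v\big),
\]
where $x_v=\E[\mathbb I(E_v)\sum_k(g(X_{\tau_k})-\mu_{\tau_k})^2]$. We have $\sum_vx_v=x$ and $\sum_v\P(E_v)=\E\lceil\sum_{l\le\bar l}S_l/n\rceil\le2$. Sum over $v$, use \eqref{eq:phi}, and drop the added steps from the left side.
\end{proof}

In the next two lemmas, fix $i\in\mathcal I_j$ with $K=2^j\le T$. Let $g(u)=\kappa K\langle\psi_i,f(\cdot|u)\rangle$ and $g_t=g(U_t)$. Since $\int|\psi_i|\le1/K$, we have $g\in\sG$ and $|b_t|\le\kappa B\le1/12$. The definition of cases and controls gives
\begin{equation}\label{eq:cc}
 \E[S_t|\sF_t]=\frac{\omega_t}{2K},\qquad
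 \E[\xi_t|\sF_t]=\frac{b_t}{2K},\qquad
 \omega_t:=1-\sigma+2\kappa MK\int_{A_i}p_t\in[1-\sigma,1].
\end{equation}
Write $x=\Ea(g_t-b_t)^2$ and $e=\Ea(\hat b_t-b_t)^2$. For $m\ge1$ and $n=m\lceil T/K\rceil\le2mT/K$, we also have
\begin{equation}\label{eq:n}
 \frac{2K}{T}\cdot2n^{1-2r}\le8m\Big(\frac K{mT}\Big)^{2r}.
\end{equation}

\begin{lemma}[Direct forecast]\label{lem:direct}
The direct forecast satisfies $e-x\le16L\,\Phi\big((K/T)^{2r},x\big)$.
\end{lemma}

\begin{proof}
Let $\mu_t$ be the mean of the label given $\sF_t$ and $S_t=1$. The label minus $\hat b_t$ equals $\xi_t$ for a case and $-\hat b_t/(1-\sigma)$ for a control. By \eqref{eq:cc},
\begin{equation}\label{eq:mu}
 \omega_t(\mu_t-\hat b_t)=b_t-\hat b_t,
 \qquad\text{and hence}\qquad |\mu_t-b_t|\le2\sigma|\hat b_t-b_t|.
\end{equation}
In particular, $|\mu_t|\le\frac1{12}+\frac13\cdot\frac7{12}<\frac12$. Therefore
\begin{align*}
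 (\hat b_t-b_t)^2-(g_t-b_t)^2
 &=2(b_t-\hat b_t)(g_t-\hat b_t)-(g_t-\hat b_t)^2\\
 &\le\omega_t\big\{2(\mu_t-\hat b_t)(g_t-\hat b_t)-(g_t-\hat b_t)^2\big\}
 &&\text{\eqref{eq:mu}, }\omega_t\le1\\
 &=\omega_t\big\{(\hat b_t-\mu_t)^2-(g_t-\mu_t)^2\big\}\\
 &\le\omega_t\big\{(\hat g_t-\mu_t)^2-(g_t-\mu_t)^2\big\}
 &&|\mu_t|\le\tfrac12 .
\end{align*}
By \eqref{eq:mu} again, $\Ea[\omega_t(g_t-\mu_t)^2]\le2x+8\sigma^2e$. Apply Lemma~\ref{lem:select} with $\sH_t$ generated by $\sF_t$ and $S_t$, multiply by $2K/T$, and use \eqref{eq:n} with $m=1$. With $a=(K/T)^{2r}$, this gives
\[
 e-x\le L\Phi(8a,\,2x+8\sigma^2e).
\]
We may assume $e\ge x$. Then $2x+8\sigma^2e\le3x+8\sigma^2(e-x)$, and \eqref{eq:phi} yields $e-x\le8L\Phi(a,x)+8L\sigma^2(e-x)$. The claim follows because $8L\sigma^2\le1/2$.
\end{proof}

\begin{lemma}[Amplified forecast]\label{lem:amp}
For $m\ge8$, the $m$-amplified forecast satisfies
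\[
 e-x\le\frac C{\sqrt m}\Big\{m\,\Ea[g_t^2]+\Phi\Big(m\Big(\frac K{mT}\Big)^{2r},x\Big)\Big\}.
\]
\end{lemma}

\begin{proof}
Order the pairs $(t,l)$, $l\le m$, lexicographically. Let $\eta_{t,l}$ be the $l$-th label of round $t$, set to zero if $S_t=0$. Let $\sH_{t,l}$ be generated by $\sF_t$, $S_t$ and $\eta_{t,1},\dots,\eta_{t,l-1}$. This is a filtration, and it reveals $Y_t$ only when the block has ended. Let $\mu_{t,l}=\E[\eta_{t,l}|\sH_{t,l}]$. By \eqref{eq:cc}, for $\eta\in\{-1,1\}^m$,
\begin{equation}\label{eq:block}
 \P(S_t=1,\ \eta_t=\eta\,|\,\sF_t)=\frac{2^{-m}}{2K}\big(\omega_t+b_t\Gamma(\eta)\big),
 \qquad \omega_t+b_t\Gamma\ge\frac56-\frac1{12}=\frac34 .
\end{equation}

\emph{Step 1: the excess loss of the learner controls that of the forecast.}
Since $\E_0(\sum_l\eta_l)^4\le3m^2$, H\"older's inequality gives $c_m\ge\sqrt{m/3}\ge4/3$. Under $\E_0$, the sum $G_t$ is a martingale transform. Thus
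\[
 \E_0G_t=0,\qquad
 \E_0\sum_la_l^2=\E_0G_t^2\ge c_m^2\E_0\tilde b_t^2,\qquad
 \E_0[\Gamma G_t]=c_m\E_0\tilde b_t .
\]
Also, $\E_0\Gamma=0$ and $\E_0[\Gamma\sum_l\eta_l]=c_m$. In the expectation of a difference of squared errors, $\mu_{t,l}$ may be replaced by $\eta_{t,l}$. Hence \eqref{eq:block} gives
\begin{align*}
 &2K\,\E\Big[S_t\sum_l\big\{(a_l-\mu_{t,l})^2-(g_t-\mu_{t,l})^2\big\}\,\Big|\,\sF_t\Big]\\
 &\quad=\E_0\Big[(\omega_t+b_t\Gamma)\Big(\sum_la_l^2-2G_t-mg_t^2+2g_t\sum_l\eta_l\Big)\Big]\\
 &\quad\ge\tfrac34c_m^2\E_0\tilde b_t^2-2c_mb_t\E_0\tilde b_t+2c_mb_tg_t-mg_t^2\\
 &\quad\ge c_m\big\{\E_0(\tilde b_t-b_t)^2-(g_t-b_t)^2\big\}-mg_t^2
 &&c_m\ge\tfrac43\\
 &\quad\ge c_m\big\{\E[(\hat b_t-b_t)^2|\sF_t]-(g_t-b_t)^2\big\}-mg_t^2
 &&|b_t|\le\tfrac12 .
\end{align*}

\emph{Step 2: a whole block is no more biased than one observation.}
Given $\sF_t$ and $S_t=1$, the block has density $1+(b_t/\omega_t)\Gamma$ with respect to the uniform law. Its Kullback--Leibler divergence from that law is at most its $\chi^2$ divergence, which is at most $(b_t/\omega_t)^2$. By the chain rule and Pinsker's inequality, the conditional mean of $\sum_l\mu_{t,l}^2$ is at most $2(b_t/\omega_t)^2$. Therefore
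\[
 2K\,\E\Big[S_t\sum_l(g_t-\mu_{t,l})^2\,\Big|\,\sF_t\Big]
 \le2mg_t^2+5b_t^2\le4mg_t^2+10(g_t-b_t)^2 .
\]

\emph{Step 3: conclusion.}
The learner receives at most $mT/(2K)$ examples in expectation. Apply Lemma~\ref{lem:select}, multiply by $2K/T$, and use \eqref{eq:n} and the two steps above:
\[
 c_m(e-x)-m\,\Ea[g_t^2]\le L\Phi\Big(8m\Big(\frac K{mT}\Big)^{2r},\ 4m\,\Ea[g_t^2]+10x\Big).
\]
Now use \eqref{eq:phi} and $c_m\ge\sqrt{m/3}$.
\end{proof}

Let $\delta_j^2=\Ea\,\|Q_jf_t\|^2$ and $\Delta_j^2=\Ea\,\|Q_j(f_t-p_t)\|^2$, so that $\sum_j\Delta_j^2=\Delta^2$. For forecasts $h_t\in W_j$, let $\sE_j(h)=\Ea\,\|h_t-Q_jp_t\|^2-\Delta_j^2$. Expanding the square gives \eqref{eq:zero} below. To obtain \eqref{eq:dir} and \eqref{eq:amp}, divide the bounds of Lemmas~\ref{lem:direct} and~\ref{lem:amp} by $\kappa^2K$, sum over the at most $2NK$ indices in $\mathcal I_j$, and use \eqref{eq:phi}.
\begin{align}
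 \sE_j(\text{zero})&=\delta_j^2+2\,\Ea\langle Q_jf_t,p_t-f_t\rangle\le\delta_j^2+2\delta_j\Delta,\label{eq:zero}\\
 \sE_j(\text{direct})&\le C\,\Phi\big((2^j/T)^{2r},\Delta_j^2\big),\label{eq:dir}\\
 \sE_j(m\text{-amplified})&\le\frac C{\sqrt m}\Big\{m\delta_j^2+\Phi\Big(m\Big(\frac{2^j}{mT}\Big)^{2r},\Delta^2\Big)\Big\}.\label{eq:amp}
\end{align}

\begin{lemma}[Aggregation]\label{lem:agg}
If level $j$ has $k$ candidates, then $\sE_j(\bar h)\le\min_a\sE_j(h_a)+16H^2T^{-1}\log k$.
\end{lemma}

\begin{proof}
Let $\lambda=1/(8H^2)$. Every candidate is bounded by $H$. If $w_t$ is a probability vector, then $|\lambda x_{t,a}|\le1/2$ and $\sum_aw_{t,a}x_{t,a}=0$, so $w_{t+1}$ is one as well. From $w_{T+1,a}\le1$ and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
\[
 \sum_tx_{t,a}\le\lambda^{-1}\log k+\lambda\sum_tx_{t,a}^2 .
\]
Condition on $\sF_t$ and on the signs $\eta'$ of round $t$. Then $x_{t,a}$ has mean $\langle d_{t,a},Q_jp_t-\bar h_t\rangle$ and second moment at most $2(B+H^2)\|d_{t,a}\|^2\le4H^2\|d_{t,a}\|^2$. Hence
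\[
 T\{\sE_j(\bar h)-\sE_j(h_a)\}=\E\sum_t\big(2x_{t,a}-\|d_{t,a}\|^2\big)\le2\lambda^{-1}\log k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\varepsilon=T^{-\rho}$, $\Lambda=1+\Delta/\varepsilon$ and $z_j=2^{-j\gamma}$. By orthogonality, $R(\hat f)-\Delta^2$ is the sum of the excess losses of all levels, where levels with $2^j>T$ use the zero forecast. There are $O(\log2T)$ other levels, each with $O(\log2T)$ candidates. Since $2\rho<1$, the remainders in Lemma~\ref{lem:agg} sum to at most $C\varepsilon^2$. It thus suffices to exhibit one good candidate per level.

\emph{Levels with $z_j\ge\varepsilon$.} These include $j=0$. They satisfy $2^j\le T^{\rho/\gamma}\le T$ and, because $1/\rho=1/r+1/\gamma$, also $(2^j/T)^r\le\varepsilon$. Use the direct forecast. By \eqref{eq:dir}, \eqref{eq:phi} and a geometric sum, these levels contribute at most
\begin{equation}\label{eq:coarse}
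 C\,\Phi(\varepsilon^2,\Delta^2)\le C\varepsilon^2\Lambda^\theta .
\end{equation}

On all other levels, $\delta_j\le C_0z_j$, so \eqref{eq:zero} gives
\begin{equation}\label{eq:zero2}
 \sE_j(\text{zero})\le Cz_j\varepsilon\Lambda .
\end{equation}
Summing \eqref{eq:zero2} gives $C\varepsilon^2\Lambda$, which is the bound without amplification. To improve it, define $m_j=(\varepsilon/z_j)^{1/\rho}$ and $v_j=(\varepsilon/z_j)^{1/(2\rho)-1}$. Both exceed one and grow geometrically in $j$, and
\begin{equation}\label{eq:id}
 \Big(\frac{2^j}{m_jT}\Big)^r=z_j,\qquad
 \sqrt{m_j}\,z_j=\varepsilon v_j,\qquad
 z_j=\varepsilon v_j^{\theta_*-1}.
\end{equation}
Since $\Delta\le B$, we have $\varepsilon\Lambda\le2B$. Hence $\Lambda'=\min(\Lambda,1/\varepsilon)$ is at least $\Lambda/(2B)$.

\emph{Levels with $z_j<1/T$.} Use zero. By \eqref{eq:zero2}, they contribute at most $C/T\le C\varepsilon^2$.

\emph{Levels with $1/T\le z_j<\varepsilon$ and $v_j>\Lambda'$.} Use zero. By \eqref{eq:zero2}, \eqref{eq:id} and $\theta_*<1$, they contribute at most
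\[
 C\varepsilon^2\Lambda\sum_{j:\,v_j>\Lambda'}v_j^{\theta_*-1}\le C\varepsilon^2\Lambda^{\theta_*}.
\]

\emph{Levels with $1/T\le z_j<\varepsilon$ and $v_j\le\Lambda'$.} By \eqref{eq:id}, $m_j\le z_j^{-2}\le T^2$ and $2^j=m_jTz_j^{1/r}\le T$. So SeqFlex has an $m$-amplified candidate at this level with $8m_j\le m<16m_j$. By \eqref{eq:amp} and \eqref{eq:id}, its excess loss is at most
\[
 \frac C{\sqrt{m_j}}\,\Phi(m_jz_j^2,\Delta^2)
 \le C\varepsilon^2v_j^{\theta_*}\Big(1+\frac{\Delta}{\varepsilon v_j}\Big)^\theta
 \le C\varepsilon^2\Lambda^\theta v_j^{\theta_*-\theta}.
\]
These $v_j$ form a geometric sequence in $(1,\Lambda]$. The sum is therefore at most $C\varepsilon^2\Lambda^{\max(\theta,\theta_*)}$ if $\theta\ne\theta_*$, and at most $C\varepsilon^2\Lambda^\theta\log(1+\Lambda)$ if $\theta=\theta_*$. Adding the four groups of levels completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
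(a) Both $\E\langle Q_jf_t,p_t\rangle$ and $\E\langle Q_jf_t,f_t\rangle$ equal $\E[(Q_jf_t)(Y_t)]$. By \eqref{eq:zero}, $\sE_j(\text{zero})=\delta_j^2$. So the levels with $z_j<\varepsilon$ contribute at most $C\varepsilon^2$, and \eqref{eq:coarse} covers the rest.

(b) Let $n\asymp T/\log T$ be the size of the thinned sample. Its law is within total variation distance $n\beta(\lceil A\log T\rceil)$ of the law of an independent sample \citep{Yu}, and this distance tends to zero for large $A$. For an independent sample, $p_t=f_t\le B$, so $\Delta=0$, and $U_t$ is independent of the earlier rounds. By (a) and Jensen's inequality, the expected integrated loss of $\bar f$ is then at most $Cn^{-2\rho}$. Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}[Sobolev functions]\label{lem:sob}
Let $h$ have coefficients $(\beta_i)_{i\ge0}$ in the cosine or trigonometric basis, with $\sum_ii^{2\gamma}\beta_i^2\le c^2$ and $0<\gamma<N$. Then $\|Q_jh\|\le Cc\,2^{-j\gamma}$ for $j\ge1$.
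\end{lemma}

\begin{proof}
Since $W_j\perp V_j$, Taylor's formula on each dyadic interval shows that every smooth $\varphi$ satisfies
\begin{equation}\label{eq:jackson}
 \|Q_j\varphi\|\le\min\big(\|\varphi\|,\,C2^{-jN}\|\varphi^{(N)}\|\big).
\end{equation}
Let $h_k$ collect the terms of $h$ with $2^k\le i<2^{k+1}$. Then $\|h_k\|\le c2^{-k\gamma}$ and $\|h_k^{(N)}\|\le C2^{kN}\|h_k\|$. Hence $\|Q_jh\|\le Cc\sum_k2^{-k\gamma}\min(1,2^{(k-j)N})\le Cc\,2^{-j\gamma}$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:holder} and Proposition~\ref{prop:cos}}

\begin{lemma}[Chaining regression]\label{lem:chain}
Let $\nu>0$. Suppose that, for every $\epsilon\in(0,1]$, the class $\sG$ has an $\epsilon$-net in the supremum norm with log-cardinality at most $C\epsilon^{-\nu}$. Then some regression method satisfies Assumption~\ref{ass:reg} with $r=1/(2+\nu)$. One may take $\theta=\max(0,1-2/\nu)$ if $\nu\ne2$, and any $\theta\in(0,2]$ if $\nu=2$.
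\end{lemma}

\begin{proof}
We use two facts about exponential weights over $J$ experts and $n$ rounds \citep[Chapters~2 and~3]{CL}. For linear losses bounded by $a$ in absolute value, the regret is at most $a\sqrt{2n\log J}$. For the square loss on $[-1,1]$, it is at most $8\log J$.

Let $\epsilon_k=2^{-k}n^{-r}$, so that $\epsilon_0^{-\nu}=n\epsilon_0^2$. Take the nets inside $\sG$, and let $g^{(k)}$ be a nearest point to $g$ in the $\epsilon_k$-net. The set $\mathcal D_k=\{g^{(k)}-g^{(k-1)}:g\in\sG\}$ has log-cardinality at most $C\epsilon_k^{-\nu}$, and its elements are bounded by $3\epsilon_k$.

Create one expert for each $g_0$ in the $\epsilon_0$-net and each depth $0\le k_1\le\lceil\log_2(3n)\rceil$. It predicts $e_l=g_0(X_l)+\sum_{k=1}^{k_1}\bar\varphi_{l,k}(X_l)$, where $\bar\varphi_{l,k}$ is the exponentially weighted average of $\mathcal D_k$ under the past linear losses $\varphi\mapsto2(e_{l'}-Z_{l'})\varphi(X_{l'})$, $l'<l$. Since $|e_l|\le4$, these losses are bounded by $30\epsilon_k$. By convexity, if $g_0=g^{(0)}$, the square loss regret of this expert against $g^{(k_1)}$ is at most
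\[
 C\sum_{k=1}^{k_1}\sqrt n\,\epsilon_k^{1-\nu/2}=Cn\epsilon_0^2\sum_{k=1}^{k_1}2^{k(\nu/2-1)}.
\]
Let $\mathcal A_n$ clip the experts to $[-1,1]$ and aggregate them under the square loss. This adds at most $Cn\epsilon_0^2$ to the regret.

Take expectations, and put $\Lambda=1+D/\epsilon_0\le3n$. The function $g^{(k_1)}$ has mean squared error at most $(D+\epsilon_{k_1})^2$. So the mean squared error of $\mathcal A_n$ is at most
\[
 D^2+C\epsilon_0^2\Big\{1+\Lambda2^{-k_1}+\sum_{k=1}^{k_1}2^{k(\nu/2-1)}\Big\}.
\]
Choose $k_1=\lceil\min(1,2/\nu)\log_2\Lambda\rceil$. The term in braces is $O(1)$ if $\nu<2$, $O(\log2\Lambda)$ if $\nu=2$, and $O(\Lambda^{1-2/\nu})$ if $\nu>2$.
\end{proof}

\begin{lemma}[Independent data]\label{lem:assouad}
Let $e_1,\dots,e_J$ be orthogonal in $L^2([0,1]^{d+1})$, each with squared norm $\upsilon$ and with $\int e_\alpha(u,y)\,dy=0$. Suppose that $f_\tau=1+\delta\sum_\alpha\tau_\alpha e_\alpha\ge1/2$ for all $\tau\in\{-1,1\}^J$, and that $T\delta^2\upsilon\le1$. For independent data with joint density $f_\tau$, every forecaster has $\max_\tau R(\hat f)\ge cJ\delta^2\upsilon$, where $c>0$ is absolute.
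\end{lemma}

\begin{proof}
Changing one sign of $\tau$ moves the law of one observation by at most $8\delta^2\upsilon$ in $\chi^2$ divergence. So it moves the law of the sample by at most $8$ in Kullback--Leibler divergence. By Assouad's lemma \citep[Theorem~2.12 and its proof]{Ts}, any estimate of a uniformly drawn $\tau$ has at least $cJ$ wrong signs on average.

Regard $\hat f_t$ as a function of $(u,y)$. Since $U_t$ is uniform and independent of the past, the loss of round $t$ is its expected squared $L^2$ distance to $f_\tau$. Estimate $\tau_\alpha$ by the sign of its inner product with $e_\alpha$. Each wrong sign contributes at least $\delta^2\upsilon$ to this squared distance. Average over $t$.
\end{proof}

We now fix the perturbations. Let $\zeta$ and $\chi$ be nonzero $C^\infty$ functions, bounded by one and supported in $(0,1)^d$ and $(0,1)$ respectively, with $\chi(1-y)=-\chi(y)$. For $z\ge1$, put
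\[
 k=\lfloor z^{1/s}\rfloor,\qquad K=\lfloor z^{1/\gamma}\rfloor,\qquad
 J=k^dK\in[2^{-d-1}z^q,z^q],\qquad \delta=c_0/z .
\]
For $\alpha=(a,i)\in\{0,\dots,k-1\}^d\times\{0,\dots,K-1\}$, let $e_\alpha(u,y)=\zeta(ku-a)\chi(Ky-i)$. These functions live on $J$ disjoint cells and have squared norm $c_1/J$, with $c_1\in(0,1]$. Define $f_\tau$ as in Lemma~\ref{lem:assouad}.

If $c_0\le1/2$ is small enough, every $f_\tau$ is an admissible benchmark. Indeed, \eqref{eq:jackson} gives
\[
 \|Q_jf_\tau(\cdot|u)\|\le C\delta\min\big(1,(K2^{-j})^N\big)\le Cc_02^{-j\gamma},\qquad j\ge1.
\]
Moreover, if $\int|w|\le1/B\le1/2$, then $u\mapsto\int w(y)f_\tau(y|u)\,dy$ has H\"older norm at most $1/2+C\delta k^s\le1/2+Cc_0$.

The next lemma builds a dependent series that correlates with $f_\tau$ but, on average over $\tau$, is exactly pure noise. It turns the random sign argument of online learning \citep{RS} into a bound for a fixed benchmark with controlled misspecification.

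\begin{lemma}[Dependent data]\label{lem:dep}
If $T^{-1/(2+q)}\le D\le1$, then $\mathcal R_T(D)\ge cD^{1-2/q}T^{-1/q}$.
\end{lemma}

\begin{proof}
Take $z=(TD^2)^{1/q}\ge1$. Then $J\le TD^2\le T$ and $\delta\le c_0D$. Let $P_*$ be the law of $T$ independent uniform points of $[0,1]^{d+1}$, with expectation $\E_*$. Define
\[
 \Sigma_\alpha=\sum_{t=1}^Te_\alpha(U_t,Y_t),\qquad
 \mathcal L_\tau=\prod_\alpha\Big(1+\frac{\tau_\alpha}6\sign\Sigma_\alpha\Big).
\]
Reflecting cell $\alpha$ in the $y$ direction preserves $P_*$, changes the sign of $\Sigma_\alpha$, and fixes the other sums. Hence $\E_*\mathcal L_\tau=1$ and $\E_*\mathcal L_\tau^2\le(1+1/36)^J$. Let the series have the exchangeable law $dP_\tau=\mathcal L_\tau\,dP_*$.

\emph{The series is admissible.} The value $p_t(y)$ is proportional to the integral of $\mathcal L_\tau$ over the later observations, with $Y_t=y$. Moving $Y_t$ changes at most two factors of $\mathcal L_\tau$. So $p_t(y)/p_t(y')\le(7/5)^2$ for all $y,y'$, and thus $p_t\le2\le B$. Since $x\log x-x+1\ge(x-1)^2/4$ on $[0,2]$, the chain rule gives
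\[
 \Ea\,\|p_t-1\|^2\le\frac4T\KL(P_\tau\|P_*)\le\frac4T\log\E_*\mathcal L_\tau^2\le\frac J{9T}\le\frac{D^2}9 .
\]
Therefore $R(f_\tau)^{1/2}\le D/3+\delta\le D$.

\emph{No forecaster matches the benchmark.} Let $\ell(h,y)=\|h\|^2-2h(y)$, so that $R(\hat f)-R(f_\tau)=\Ea[\ell(\hat f_t,Y_t)-\ell(f_\tau(\cdot|U_t),Y_t)]$. Draw $\tau$ uniformly. The average of the laws $P_\tau$ is $P_*$, and
\[
 \E_*\ell(\hat f_t,Y_t)=\E_*\|\hat f_t-1\|^2-1\ge-1 .
\]
For the benchmark,
\[
 \frac1T\sum_t\ell\big(f_\tau(\cdot|U_t),Y_t\big)\le-1+\delta^2-\frac{2\delta}T\sum_\alpha\tau_\alpha\Sigma_\alpha,
\]
and the mean of $\tau_\alpha\Sigma_\alpha$ over $\tau$ and the data is $\E_*|\Sigma_\alpha|/6$. We have $\E_*\Sigma_\alpha^2=c_1T/J$ and $\E_*\Sigma_\alpha^4\le T/J+3(T/J)^2\le4(T/J)^2$. By H\"older's inequality, $\E_*|\Sigma_\alpha|\ge\frac12c_1^{3/2}\sqrt{T/J}$. Thus the average of $R(\hat f)-R(f_\tau)$ is at least
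\[
 \tfrac16c_1^{3/2}\delta\sqrt{J/T}-\delta^2\ge(c_2-c_0)\delta D,
\]
where $c_2>0$ does not depend on $c_0$. Choose $c_0\le c_2/2$, and note that $\delta D=c_0D^{1-2/q}T^{-1/q}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
The class $\sG_s$ satisfies the condition of Lemma~\ref{lem:chain} with $\nu=d/s<q$ \citep{KT}. Then $\rho=1/(2+q)$ and $\theta_*=1-2/q$. If $q\le2$, the lemma gives $\theta=0$. If $q>2$, it gives some $\theta<\theta_*$. The upper bounds follow from Theorem~\ref{thm:main}, because $T^{-2\rho}(DT^\rho)^{\theta_*}=D^{1-2/q}T^{-1/q}$.

For the lower bounds, first take $z=T^{1/(2+q)}$. For small $c_0$, Lemma~\ref{lem:assouad} applies with $\upsilon=c_1/J$ and gives $\mathcal R_T(D)\ge\mathcal R_T(0)\ge cT^{-2/(2+q)}$. When $q>2$, the term $D^{1-2/q}T^{-1/q}$ exceeds $T^{-2/(2+q)}$ only if $D>T^{-1/(2+q)}$, and Lemma~\ref{lem:dep} covers that range.
\end{proof}

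\begin{proof}[Proof of Proposition~\ref{prop:cos}]
Let $\delta=c_0T^{-r}$, $k=\lfloor T^{r/s}\rfloor$ and $I=\lfloor T^{2r/(2\gamma+1)}\rfloor$. Use the $J=k^dI$ orthogonal functions $\zeta(ku-a)\cos(\pi iy)$, $1\le i\le I$, for which $\upsilon\asymp k^{-d}$. Take $c_0$ small. Since $\gamma>1/2$, we have $I\delta\le c_0$, so $f_\tau\ge1/2$. Since $\delta k^s\le c_0$, every cosine coefficient lies in $\sG_s$. Since $\delta^2I^{2\gamma+1}\le c_0^2$, Lemma~\ref{lem:sob} gives Assumption~\ref{ass:y}. Finally, $T\delta^2\upsilon\le Cc_0^2\le1$. Lemma~\ref{lem:assouad} now yields a loss of order at least $I\delta^2\asymp T^{-2r\gamma/(\gamma+1/2)}$.
\end{proof}

\end{document}
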